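\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Second-Order Plotkin Bounds on Function Correcting Codes for Linear Functions over b-Symbol Read Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function-Correcting Codes (FCCs), due to Lenz et al., protect the value of a function of the message. For a linear function $f:\F_q^k\to\F_q^l$ of rank $l$ and $t$ errors on the $b$-symbol read channel, Sampath and Rajan gave a Plotkin-like lower bound on the optimal redundancy $r$, with a second-order term of order $-k$. Write $(1-q^{-b})r=(2t+1)(1-q^{-l})-\Delta$, and let $\lambda$ be the mean $b$-weight of the coset leaders of $\ker(f)$. We prove a lower bound that implies theirs and gives $\Delta\le 2\lambda+b-1$ for $l\ge b$ and all $t$. For $l\ge 2b$ and $t\ge q^{24l}$ we construct codes showing that $\Delta\ge\lambda-5b-2$. Neither coefficient of $\lambda$ can be improved. For the same $t$, with $q,b$ fixed, $l/\log k\to\infty$ and $l=k^{o(1)}$, we prove that almost all linear functions have $\Delta=(2+o(1))\,bl/\log_q k$, so that the new bound is tight to second order. For these functions, the best codes whose redundancy depends only on the function value achieve asymptotically half of this $\Delta$.
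\end{abstract}

\section{Introduction}
A receiver at the end of a noisy channel often needs only one attribute of the transmitted message. A classical Error Correcting Code (ECC) then spends redundancy on distinctions that are of no use to the receiver. Lenz et al.\ \cite{FCC} introduced Function-Correcting Codes (FCCs) for this situation. These are systematic codes in which two codewords must be far apart only if their messages have different values under a given function $f$. The main quantity of interest is the least redundancy that protects the function value against $t$ errors.

FCCs were carried over to symbol-pair read channels in \cite{FCSPC} and to $b$-symbol read channels in \cite{FCBSC}. For linear functions $f:\F_q^k\to\F_q^l$ in the Hamming metric, Premlal and Rajan \cite{LFCC} proved a Plotkin-like bound. They also studied coset-wise coding, in which the redundancy depends only on the function value, and found a class of functions for which it is optimal. Sampath and Rajan \cite{SR} extended the Plotkin-like bound to the $b$-symbol metric. The recent bound of \cite{SUR} applies to arbitrary functions and coincides with that of \cite{SR} for linear ones. In the Hamming metric there are also a linear programming bound \cite{RML} and, for linear encoders, a Griesmer-type bound independent of $k$ \cite{Ho}.

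The bound of \cite{SR,SUR} consists of a term linear in $t$ and a second-order term of order $-k$. This work looks for the true second-order term, with no restriction on the encoder. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:lower} is a lower bound for all $t$ that implies the bound of \cite{SR}. Whenever the latter is nonnegative, the gain is at least $k(1-q^{-l})-bl$.
\item For every linear $f$ of rank $l\ge2b$ and every $t\ge q^{24l}$, Theorem~\ref{thm:coset} determines the optimal coset-wise redundancy up to $O(b)$. It determines the second-order term of the optimal redundancy up to a factor of two and an additive $O(b)$.
\item For fixed $q,b$, with $l/\log k\to\infty$, $l=k^{o(1)}$ and $t\ge q^{24l}$, Theorem~\ref{thm:main} determines the second-order term asymptotically, both for almost all linear functions and for the worst function. For almost all linear functions in this range, Theorem~\ref{thm:lower} is tight to second order, and coset-wise coding loses an unbounded number of symbols.
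\end{itemize}
The lower bound is a short averaging argument, and most of the work lies in the two matching constructions. We have not optimized the exponent $24$. For an arbitrary linear function, we do not determine where the second-order term lies within the factor of two.

\subsection{Notation}
Throughout, $q$ is a prime power, $k\ge b\ge1$ and $1\le l\le k$. We put
\[
X=\F_q^l,\qquad M=q^l,\qquad \theta=1-q^{-b}.
\]
Matrices indexed by $X\times X$ are symmetric with zero diagonal, and formulas defining them refer to the off-diagonal entries.

\section{Preliminaries}
A \emph{window} of a word of length $n\ge b$ is one of its $n$ tuples of $b$ cyclically consecutive positions. The $b$-symbol distance $d_b(\bu,\bv)$ counts the windows on which $\bu$ and $\bv$ differ, and $w_b(\bu)=d_b(\bu,\boldsymbol 0)$ is the $b$-weight. The $n-b+1$ windows that do not wrap around are called \emph{inner}. We write $\delta(\bu,\bv)$ for the number of inner windows on which $\bu$ and $\bv$ differ, with $\delta=0$ for words shorter than $b$.

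\begin{definition}
\cite{FCBSC} An encoder $Enc(\bu)=(\bu,p(\bu))$ with $p:\F_q^k\to\F_q^r$ is a \textbf{function correcting $b$-symbol code} for $f$ and $t$, or an $(f,t)$-FCBSC, if
\[
d_b(Enc(\bu),Enc(\bv))\ge 2t+1\quad\text{whenever } f(\bu)\ne f(\bv).
\]
The least possible $r$ is the optimal redundancy $r_b^f(k,t)$.
\end{definition}

For $\bu,\bv\in\F_q^k$, let $d_b^+(\bu,\bv)$ be the number of intervals of $b$ consecutive integers that contain an index $i\in\{0,\dots,k-1\}$ with $u_i\ne v_i$. Reduction modulo $k$ maps these intervals onto the windows on which $\bu$ and $\bv$ differ, so $d_b^+\ge d_b\ge\delta$. If $r\ge b$, reduction modulo $k+r$ maps them injectively to windows of the codeword that meet the message part. Hence, for $r\ge b$,
\begin{equation}\label{eq:split}
d_b(Enc(\bu),Enc(\bv))\ge d_b^+(\bu,\bv)+\delta(p(\bu),p(\bv)).
\end{equation}

The bound that we improve is the following.
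\begin{theorem}\label{thm:old}
\cite{SR} If $f:\F_q^k\to\F_q^l$ is linear of rank $l$ and $s=\sum_{\bu\in\ker(f)}w_b(\bu)$, then
\begin{equation}\label{eq:old}
r_b^f(k,t)\ge\frac{(2t-b+2)(1-q^{-l})-(\theta k-sq^{-k})}{\theta}.
\end{equation}
\end{theorem}

\section{FCBSCs for Linear Functions}
A linear function will always mean $f(\bu)=\boldsymbol F\bu$ with $\boldsymbol F\in\F_q^{l\times k}$ of rank $l$. A \emph{transversal} is a set containing exactly one vector from each coset of $\ker(f)$.

\begin{definition}
For linear $f$ and $x\in X$, let $\lambda_f(x)=\min\{w_b(\bu):f(\bu)=x\}$ be the $b$-weight of a coset leader. Put
\[
\lambda(f)=\frac1M\sum_{x\in X}\lambda_f(x),\qquad
\mu(f)=\min_T\frac1{M^2}\sum_{\bu,\bv\in T}\delta(\bu,\bv),
\]
where $T$ runs over all transversals.
\end{definition}

\begin{definition}
The \textbf{saving} of a function $f:\F_q^k\to\F_q^l$ is
\[
\Delta(f,t)=(2t+1)(1-q^{-l})-\theta\, r_b^f(k,t).
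\]
The saving $\Delta_{\rm cw}(f,t)$ is defined in the same way from the least redundancy of a \textbf{coset-wise} $(f,t)$-FCBSC, that is, one in which $p(\bu)$ depends only on $f(\bu)$.
\end{definition}

An upper bound on the saving is thus a lower bound on the redundancy, and $\Delta_{\rm cw}\le\Delta$.

\subsection{Plotkin-Bound from Coset Representatives}
\begin{lemma}\label{lem:mu}
For linear $f$ we have $\lambda_f(x)\le bl$ for all $x\in X$, and
\[
\mu(f)\le\min\bigl\{2\lambda(f),\ (1-q^{-1})bl,\ \theta k-sq^{-k}\bigr\}.
\]
\end{lemma}
\begin{proof}
Since $\delta\le d_b$, it suffices to bound the mean of $d_b$ on suitable transversals. On a transversal of coset leaders, the triangle inequality bounds it by $2\lambda(f)$.

Next, choose $l$ positions at which the columns of $\boldsymbol F$ are independent. The vectors supported on these positions form a subspace that is a transversal. Their Hamming weights are at most $l$ and have mean $(1-q^{-1})l$. A $b$-weight is at most $b$ times the Hamming weight, which gives $\lambda_f(x)\le bl$ and the second bound on $\mu(f)$.

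Finally, choose a uniform vector independently from each coset. The difference of the representatives of $x\ne y$ is uniform on $f^{-1}(x-y)$. The expected mean of $d_b$ is therefore $q^{-k}\sum_{\bu\notin\ker(f)}w_b(\bu)=\theta k-sq^{-k}$.
\end{proof}

Applying Plotkin's argument to a subset of the messages is an idea of \cite{FCC}; see \cite[Corollary 3.3, Lemma 4.1]{FCBSC} for the $b$-symbol metric. We apply it to the best transversal, whereas \eqref{eq:old} corresponds to a random one.

\begin{theorem}\label{thm:lower}
For every linear $f$ and every $t\ge1$,
\begin{equation}\label{eq:new}
r_b^f(k,t)\ge\frac{(2t+1)(1-q^{-l})-\mu(f)}{1-q^{-\min\{b,l\}}}-(b-1).
\end{equation}
If the right side of \eqref{eq:old} is nonnegative, then the right side of \eqref{eq:new} exceeds it by at least $\max\{0,\,k(1-q^{-l})-bl\}$.
\end{theorem}
\begin{proof}
Put $\theta'=1-q^{-\min\{b,l\}}$ and take an $(f,t)$-FCBSC of redundancy $r$. Draw $\bu,\bv$ independently and uniformly from a transversal attaining $\mu(f)$. The expected distance between their codewords is at least $(2t+1)(1-1/M)$.

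The inner windows of the message part contribute $\mu(f)$ to this expectation. Each of the other $r+b-1$ windows takes at most $\min\{q^b,M\}$ values on the transversal, so it contributes at most $\theta'$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:new}.

Since $\theta'\le1-q^{-l}$, the right side of \eqref{eq:new} is at least $\bigl((2t-b+2)(1-q^{-l})-\mu(f)\bigr)/\theta'$. By Lemma~\ref{lem:mu}, this numerator is at least the numerator in \eqref{eq:old}. If the latter is nonnegative, then $\theta'\le\theta$ shows that the gain is at least
\[
\bigl(\theta k-sq^{-k}-\mu(f)\bigr)/\theta\ge0 .
\]
A window is nonzero on at most a fraction $\theta$ of any subspace, so $s\le\theta kq^{k-l}$. Together with $\mu(f)\le\theta bl$, this gives the stated gain.
\end{proof}

\subsection{Redundancy Vectors with Prescribed Distances}
In this subsection $l\ge2b$. Hence $M\ge4^b$, and $b\le 3b-2\le M/4$.

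An \emph{array} of length $n\ge b$ is a map $P:X\to\F_q^n$, viewed as a matrix with rows $P(x)$. It is \emph{balanced} if, on each inner window, all words of $\F_q^b$ occur equally often. A balanced array of length $r$ satisfies
\begin{equation}\label{eq:mean}
\frac1{M-1}\sum_{y\ne x}\delta(P(x),P(y))=D_r\triangleq\frac{\theta M(r-b+1)}{M-1}\qquad\text{for all }x\in X.
\end{equation}
Repeating the coordinates of $x$ periodically gives a balanced array of any length $n\ge b$.

\begin{lemma}\label{lem:join}
Any two balanced arrays $P,P'$ can be joined: there is a block $Q$ of $b-1$ columns such that the concatenation $PQP'$ is balanced.
\end{lemma}
\begin{proof}
Assume $b\ge2$. Let $A$ consist of the last $b-1$ columns of $P$, and $A'$ of the first $b-1$ columns of $P'$. Form a bipartite multigraph on two copies of $\F_q^{b-1}$, with an edge from $A(x)$ to $A'(x)$ for each $x\in X$. It is regular of degree $q^{l-b+1}$, so by K\"onig's theorem its edges split into $q^{l-b+1}$ perfect matchings.

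Label the matchings by the words of $\F_q^{b-1}$, using all labels equally often, and let $Q(x)$ be the label of the edge $x$. All words of length $2b-2$ then occur equally often as rows of $AQ$, and likewise of $QA'$. Every new inner window lies in one of these two blocks.
\end{proof}

A \emph{frame} is an array $S$ of length $2b-1$ in which all words of $\F_q^{2b-1}$ occur equally often as rows. Each word then occurs at least twice. Let $\alpha=0^{2b-1}$ and $\beta=0^{b-1}10^{b-1}$, and define
\[
z_S(x)=\begin{cases}1,&S(x)=\alpha,\\-1,&S(x)=\beta,\\0,&\text{otherwise,}\end{cases}
\qquad e_S(x)=\delta(\beta,S(x))-\delta(\alpha,S(x)).
\]
Since $S$ is balanced and $\delta(\alpha,\beta)=b$, we have
\begin{equation}\label{eq:ze}
\sum_xz_S(x)=\sum_xe_S(x)=0,\qquad |e_S(x)|\le b,\qquad e_S(x)=b\,z_S(x)\ \text{ if }z_S(x)\ne0.
\end{equation}
To \emph{flip} a row with $z_S(x)\ne0$ is to replace $\alpha$ by $\beta$, or $\beta$ by $\alpha$. When $S$ is part of a longer array, a flip affects only the $b$ windows contained in $S$. The effects of flips in disjoint frames therefore add.

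\begin{lemma}\label{lem:flip}
Let $a,a'\in\{0,1\}$ indicate whether the rows $S(x)$ and $S(y)$ are flipped. Then $\delta(S(x),S(y))$ changes by
\[
a\,z_S(x)e_S(y)+a'z_S(y)e_S(x)-2b\,aa'z_S(x)z_S(y).
\]
\end{lemma}
\begin{proof}
For a single flip this is the definition of $e_S$. If both rows are flipped, their distance is unchanged, and the expression vanishes by \eqref{eq:ze}.
\end{proof}

The next lemma redistributes the total distance in \eqref{eq:mean} among the pairs of rows, with an error that depends only on $b$. We start from many copies of a symmetric object and correct it by local trades. This method comes from design theory; compare \cite{GJ}.

\begin{lemma}\label{lem:array}
Let $\mathcal S$ be a list of at most $M^4$ frames, with repetitions allowed. Let $\Phi$ be a real matrix on $X\times X$ with entries in $[-M,M]$ and row sums in $[-(M-1),0]$. For every $r\ge M^{24}$ there is an array $P$ of length $r$ that contains the members of $\mathcal S$ in disjoint intervals of columns and satisfies
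\[
\delta(P(x),P(y))+\Phi(x,y)\ge D_r-4b-2\qquad\text{for all }x\ne y.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: trades.} For each ordered quadruple $(x,y,x',y')$ of distinct elements of $X$, fix a frame $S$ with $S(x)=S(y)=\alpha$ and $S(x')=S(y')=\beta$. Obtain a frame $S'$ from $S$ by exchanging row $x$ with row $x'$ and row $y$ with row $y'$. A \emph{trade} flips the rows $x$ and $x'$ in one copy of $S$ and in one copy of $S'$.

The changes in the distances to any row outside the quadruple cancel between the two frames. The distances of the pairs $\{x,y\}$ and $\{x',y'\}$ rise by $2b$, those of $\{x,y'\}$ and $\{x',y\}$ fall by $2b$, and all others are unchanged. In particular, a trade preserves the row sums of the distance matrix.

\emph{Step 2: the initial array.} Arrange the at most $2M^4$ frames of Step 1 in a cycle, and join consecutive ones by Lemma~\ref{lem:join}. This gives an array $C$ of length $L\le2M^4(3b-2)\le M^5/2$ whose $m$-fold repetition $C^m$ is balanced for every $m$.

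Identify $X$ with the field of order $M$, and let $\Gamma$ be the group of its $M(M-1)$ affine permutations. For $\varphi\in\Gamma$ put $C_\varphi(x)=C(\varphi(x))$. Since $\Gamma$ is doubly transitive, $\sum_{\varphi}d_b(C_\varphi(x),C_\varphi(y))$ has the same value $c$ for all $x\ne y$.

Form a balanced array $P$ of length $r$ by joining all the arrays $C_\varphi^m$, the members of $\mathcal S$, and one further balanced array. Choose $m$ so that the length of this last array lies in $[b,b+|\Gamma|L)$. The number $W$ of columns outside the arrays $C_\varphi^m$ satisfies
\[
W\le bM^2+M^5/4+M^7/2\le M^7 .
\]
Hence $m=(r-W)/(|\Gamma|L)\ge M^{17}$.

The inner windows of $C_\varphi^m$ are $m$ copies of the cyclic windows of $C_\varphi$, with $b-1$ omitted. Exactly $W+(|\Gamma|-1)(b-1)$ inner windows of $P$ lie in no $C_\varphi^m$. So all distances $\delta(P(x),P(y))$ with $x\ne y$, and therefore also their mean $D_r$, lie in $[mc-bM^2,\ mc+W+bM^2]$. Define
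\[
E(x,y)=\delta(P(x),P(y))+\Phi(x,y)-D_r+1 .
\]
Then $|E(x,y)|\le W+2bM^2+M+1\le M^7$. By \eqref{eq:mean}, the row sums $R_x$ of $E$ lie in $[0,M-1]$.

\emph{Step 3: correction.} Let $\Psi=\sum_{\{x,y\}}E(x,y)^2$, so that initially $\Psi\le M^{16}$. Suppose that $e=E(x,y)\le-4b-1$ for some $x\ne y$. Choose an ordered pair $(x',y')$ of distinct elements of $X\setminus\{x,y\}$ uniformly, and put
\[
Y=E(x,y)+E(x',y')-E(x,y')-E(x',y).
\]
The mean of $E(x,y')$ is $(R_x-e)/(M-2)\ge-e/(M-2)$, and the same lower bound holds for the mean of $E(x',y)$. The sum of $E(x',y')$ over all choices is
\[
\sum_{x'\ne x,y}R_{x'}-R_x-R_y+2e\le(M-2)(M-1)+2e .
\]
Therefore the mean of $Y$ is at most
\[
e+\frac{2e}{M-2}+\frac{(M-2)(M-1)+2e}{(M-2)(M-3)}=\frac{M-1}{M-3}(e+1)\le-4b\,\frac{M-1}{M-3}.
\]
Pick $(x',y')$ for which $Y$ is at most its mean, and perform the trade of $(x,y,x',y')$ on unused copies of its two frames in $C^m$. The row sums of $E$ are preserved, and $\Psi$ changes by
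\[
4bY+16b^2\le-\frac{32b^2}{M-3}<-\frac{32}{M}.
\]
This can happen at most $M^{17}/32$ times, which is less than $m$, so unused copies are always available. When the process stops, all off-diagonal entries of $E$ exceed $-4b-1$, and the members of $\mathcal S$ have not been altered.
\end{proof}

We also record the choice of length used in both constructions.

\begin{lemma}\label{lem:length}
If $t\ge M^{24}$ and $\gamma\le M^2$, there is an integer $r\ge M^{24}$ such that
\[
D_r+\gamma-4b-2\ge2t+1\quad\text{and}\quad(2t+1)(1-1/M)-\theta r\ge(1-1/M)\gamma-5b-2 .
\]
\end{lemma}
\begin{proof}
Take $r=b-1+\lceil(1-1/M)(2t+4b+3-\gamma)/\theta\rceil$. The first inequality follows from the definition of $D_r$. The second follows from $\theta r\le\theta b+(1-1/M)(2t+4b+3-\gamma)$. Since $\theta\le1-1/M$, we have $r\ge2t-M^2\ge M^{24}$.
\end{proof}

\subsection{Tightness within a Factor of Two}
\begin{theorem}\label{thm:coset}
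Let $f$ be linear with $l\ge2b$, and let $t\ge q^{24l}$. Then
\begin{align*}
\lambda(f)-5b-2&\le\Delta_{\rm cw}(f,t)\le\lambda(f)+2b-2,\\
\lambda(f)-5b-2&\le\Delta(f,t)\le\mu(f)+b-1\le2\lambda(f)+b-1 .
\end{align*}
The upper bounds hold for all $l\ge b$ and all $t\ge1$.
\end{theorem}
\begin{proof}
The upper bounds on $\Delta$ follow from Theorem~\ref{thm:lower} and Lemma~\ref{lem:mu}.

Consider a coset-wise code $p(\bu)=P(f(\bu))$ of redundancy $r$. At most $2b-2$ windows of a codeword are inner windows of neither the message nor the redundancy. For $x\ne y$, a closest pair of messages with values $x$ and $y$ therefore gives
\[
2t+1\le\lambda_f(x-y)+\delta(P(x),P(y))+2b-2 .
\]
Sum over all ordered pairs $x\ne y$ and divide by $M^2$. Each inner window of $P$ contributes at most $\theta$, so $(2t+1)(1-1/M)\le\lambda(f)+\theta r+2b-2$. This is the upper bound on $\Delta_{\rm cw}$.

For the lower bounds, let $\gamma=\lambda(f)M/(M-1)$ be the mean of $\lambda_f$ on the nonzero elements of $X$, and put $\Phi(x,y)=\lambda_f(x-y)-\gamma$. The row sums of $\Phi$ are zero. Its entries, and $\gamma$, have absolute value at most $bl\le M$. Take $r$ from Lemma~\ref{lem:length} and $P$ from Lemma~\ref{lem:array} with $\mathcal S$ empty, and set $p(\bu)=P(f(\bu))$. If $f(\bu)=x\ne y=f(\bv)$, then \eqref{eq:split} gives
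\[
d_b(Enc(\bu),Enc(\bv))\ge\lambda_f(x-y)+\delta(P(x),P(y))\ge D_r+\gamma-4b-2\ge2t+1 .
\]
Thus $\Delta\ge\Delta_{\rm cw}\ge(1-1/M)\gamma-5b-2=\lambda(f)-5b-2$.
\end{proof}

\subsection{Beyond Coset-wise Coding}
To save more than $\lambda(f)+O(b)$, messages in the same coset must receive different redundancy vectors. We let each message make a few flips at places chosen by hashing. By the last term in Lemma~\ref{lem:flip}, two messages gain distance when they flip in opposite directions at the same place, and lose distance when they flip in the same direction. In this subsection $f:\F_q^k\to X$ need not be linear.

\begin{definition}
A \textbf{selector} is a pair $(S,\kappa)$, where $S$ is a frame and $\kappa$ maps $\F_q^k$ to a set of at most $M^3$ labels. Its \textbf{score} on a pair of messages $\bu,\bv$ is $-z_S(f(\bu))z_S(f(\bv))$ if $\kappa(\bu)=\kappa(\bv)$, and $0$ otherwise.
\end{definition}

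\begin{lemma}\label{lem:selector}
Let $l\ge2b$, $t\ge M^{24}$ and $\gamma\le M^2$. Suppose that the total score $G$ of a list of at most $(M-1)/(2b)$ selectors satisfies
\[
d_b^+(\bu,\bv)+2b\,G(\bu,\bv)\ge\gamma\qquad\text{whenever }f(\bu)\ne f(\bv).
\]
Then $\Delta(f,t)\ge(1-1/M)\gamma-5b-2$.
\end{lemma}
\begin{proof}
For each selector $(S,\kappa)$ and each of its labels, put one copy of $S$ into $\mathcal S$. Then $\mathcal S$ has at most $M^4$ members. Define
\[
\Phi(x,y)=\sum_{(S,\kappa)}\bigl(z_S(x)e_S(y)+z_S(y)e_S(x)\bigr).
\]
By \eqref{eq:ze}, a selector contributes at most $2b$ in absolute value to an entry, and exactly $-2b\,z_S(x)^2$ to the sum of row $x$. So Lemma~\ref{lem:array} applies, with $r$ from Lemma~\ref{lem:length}, and gives an array $P$.

Obtain $p(\bu)$ from the word $P(f(\bu))$ as follows. For every selector with $z_S(f(\bu))\ne0$, make a flip in the copy of $S$ that has label $\kappa(\bu)$. If $f(\bu)=x\ne y=f(\bv)$, summing Lemma~\ref{lem:flip} over all members of $\mathcal S$ gives
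\[
\delta(p(\bu),p(\bv))=\delta(P(x),P(y))+\Phi(x,y)+2b\,G(\bu,\bv).
\]
By \eqref{eq:split}, the two codewords are at distance at least $D_r-4b-2+\gamma\ge2t+1$. Lemma~\ref{lem:length} now gives the bound on $\Delta$.
\end{proof}

We build the selectors from syndromes of binary Goppa codes \cite{Goppa}, applied on random binary subcubes of the message space. The count of polynomials in Step 2 below is the classical one used to show that Goppa codes meet the Gilbert--Varshamov bound \cite[Ch.~12]{MS}.

\begin{theorem}\label{thm:hash}
Fix $q$, $b$ and $0<\epsilon\le1/10$. There is a constant $\rho_0$ with the following property. If $k\ge2$, $l\le k$ and $\rho\triangleq l/\log_qk\ge\rho_0$, then every function $f:\F_q^k\to\F_q^l$ satisfies
\[
\Delta(f,t)\ge(2-12\epsilon)\,b\rho\qquad\text{for all }t\ge q^{24l}.
\]
\end{theorem}
\begin{proof}
We take $\rho$ large in terms of $q,b,\epsilon$. Since $l\le k$, this forces $k$ to be large, and then $2b\le\rho\le l\le k$. Note that $M=k^\rho$. Let $\mathbb K$ be a field of characteristic two with $k\le|\mathbb K|<2k$, and put
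\[
J=\lfloor(1-4\epsilon)\rho\rfloor,\quad j=\lfloor(2-\epsilon)J\rfloor,\quad\eta=k^{-\epsilon},\quad V=|\mathbb K|^J,\quad N=\lceil k^2V\eta^{-j}\rceil .
\]
Then $V\le k^{(1+\epsilon)J}\le M$ and $N\le k^{3+(1+3\epsilon)J}\le k^{3+(1-\epsilon)\rho}$. Hence $bN\le(M-1)/(2b)$.

For $\tau\in\{0,\dots,b-1\}$, the intervals of $b$ consecutive integers that start at an integer congruent to $\tau$ modulo $b$ cut the message positions into at most $k$ nonempty blocks. Let $w_\tau(\bu,\bv)$ be the number of these blocks on which $\bu$ and $\bv$ differ. Then
\begin{equation}\label{eq:shifts}
\sum_{\tau=0}^{b-1}w_\tau(\bu,\bv)=d_b^+(\bu,\bv).
\end{equation}
For each $\tau$ we shall find $N$ selectors with the following two properties, for all $\bu,\bv$ with $f(\bu)\ne f(\bv)$ and with $w=w_\tau(\bu,\bv)$:
\begin{itemize}
\item[(i)] at most $6\epsilon^{-2}(1+w/\rho)$ of them have score $-1$;
\item[(ii)] if $w\le j$, at least $j$ of them have score $+1$.
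\end{itemize}

\emph{Step 1: a random selector.} Fix $\tau$. Let $\bu^{(i)}$ be the restriction of $\bu$ to the $i$th block, and let $\Omega_i$ be the set of its possible values, so that $|\Omega_i|\le q^b$. Assign distinct elements $\xi_i\in\mathbb K$ to the blocks.

Independently for each block, choose at most one two-element subset of $\Omega_i$, each subset being chosen with probability $\eta$. This is possible because $q^{2b}\eta\le1$. Mark one element of each chosen subset. Then choose maps $h_i:\Omega_i\to\mathbb Z/M^2\mathbb Z$ whose values are uniform and independent, except that the two elements of a chosen subset share one value.

Independently of these choices and of each other, choose uniformly a frame $S$, a monic irreducible polynomial $g\in\mathbb K[Z]$ of degree $J$, and a polynomial $\sigma\in\mathbb K[Z]$ of degree less than $J$. Since $J\ge2$, each $Z-\xi_i$ is invertible modulo $g$. Put
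\[
h(\bu)=\sum_ih_i(\bu^{(i)}),\qquad\psi(\bu)=\sum_{i:\ \bu^{(i)}\text{ marked}}\frac1{Z-\xi_i}\bmod g,
\]
and define
\[
\kappa(\bu)=\begin{cases}(h(\bu),\psi(\bu)+\sigma),&z_S(f(\bu))=-1,\\(h(\bu),\psi(\bu)),&\text{otherwise.}\end{cases}
\]
There are $M^2V\le M^3$ labels.

\emph{Step 2: the score on one pair.} Let $f(\bu)\ne f(\bv)$, let $A$ be the set of blocks on which $\bu$ and $\bv$ differ, and let $w=|A|$. Call the pair \emph{aligned} if $\{\bu^{(i)},\bv^{(i)}\}$ is the chosen subset for every $i\in A$. This has probability $\eta^w$. Given that the pair is not aligned, $h(\bu)-h(\bv)$ is uniform. If it is aligned, then $h(\bu)=h(\bv)$ and
\[
\psi(\bu)-\psi(\bv)=\sum_{i\in A}\frac1{Z-\xi_i}=\frac{\Pi'}{\Pi}\pmod g,\qquad\text{where }\Pi=\prod_{i\in A}(Z-\xi_i).
\]
The score is $+1$ if the pair is aligned, $S(f(\bu))=\alpha$, $S(f(\bv))=\beta$ and $\sigma=\psi(\bu)-\psi(\bv)$. The condition on $S$ has probability $q^{-2(2b-1)}M/(M-1)$. Hence
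\begin{equation}\label{eq:plus}
\Pr[\text{score}=+1]\ge q^{-4b}\eta^w/V .
\end{equation}

A score of $-1$ requires both $h(\bu)=h(\bv)$ and $\psi(\bu)=\psi(\bv)$. For an aligned pair, it therefore requires $g\mid\Pi'$. The derivative $\Pi'$ is nonzero because $\Pi$ has simple roots, and it is a square because $\mathbb K$ is a finite field of characteristic two. So $g\mid\Pi'$ implies $g^2\mid\Pi'$. As $\deg\Pi'<w$, this holds for at most $w/(2J)$ polynomials $g$, and for none if $w\le2J$. There are at least $(V-2\sqrt V)/J\ge V/(2J)$ choices of $g$. Hence
\begin{equation}\label{eq:minus}
\Pr[\text{score}=-1]\le M^{-2}+k\eta^{2J}/V\qquad\text{for every }w.
\end{equation}

\emph{Step 3: all pairs.} Take $N$ independent random selectors. By \eqref{eq:minus} and $2J-j\ge\epsilon J$, the expected number of scores $-1$ on a given pair is at most
\[
k^{-\rho}+2k^3\eta^{2J-j}\le k^{-\rho}+2k^{3-\epsilon^2J}\le k^{-\epsilon^2\rho/2},
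\]
where we used $J\ge0.6\rho-1$. A binomial variable with mean $\nu\le1$ is at least $a>0$ with probability at most $\nu^{a}$. So (i) fails for a given pair with probability at most $k^{-3(\rho+w)}$.

The differences $h(\bu)-h(\bv)$ and $\psi(\bu)-\psi(\bv)$ involve only the blocks in $A$. The scores therefore depend on the pair only through $A$, the values of $\bu$ and $\bv$ on these blocks, and $f(\bu),f(\bv)$. For a given $w$ there are at most $(kq^{2b})^wM^2\le k^{2(\rho+w)}$ possibilities for these data. Thus (i) fails for some pair with probability at most $\sum_{w\ge1}k^{-\rho-w}<1/2$.

If $w\le j$, then by \eqref{eq:plus} the expected number of scores $+1$ is at least $k^2q^{-4b}\ge2j$. By the Chernoff bound, (ii) fails for some pair with probability at most $q^{2k}\exp(-k^2q^{-4b}/8)<1/2$. So selectors satisfying both (i) and (ii) exist.

\emph{Step 4: combining the shifts.} Take all $bN$ selectors together. Let $f(\bu)\ne f(\bv)$ and put $B=\max\{d_b^+(\bu,\bv),\,bj\}$. If $d_b^+(\bu,\bv)\le bj$, then some $w_\tau$ is at most $j$ by \eqref{eq:shifts}, and (ii) provides $j$ scores $+1$. In every case, therefore, $d_b^+(\bu,\bv)$ plus $2b$ times the number of scores $+1$ is at least $B$. By (i) and \eqref{eq:shifts}, there are at most $6\epsilon^{-2}(b+B/\rho)$ scores $-1$. For $\rho\ge12b\epsilon^{-3}$ we obtain
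\[
d_b^+(\bu,\bv)+2b\,G(\bu,\bv)\ge B-12b\epsilon^{-2}(b+B/\rho)\ge\gamma\triangleq(1-\epsilon)bj-12b^2\epsilon^{-2}.
\]
Here $\gamma\le2bl\le2M$. Also $\gamma\ge(2-11\epsilon)b\rho-O_{b,\epsilon}(1)$, because $(1-\epsilon)(2-\epsilon)(1-4\epsilon)\ge2-11\epsilon$. Lemma~\ref{lem:selector} completes the proof.
\end{proof}

\subsection{Optimal Redundancy of Almost All Linear Functions}
\begin{theorem}\label{thm:main}
Fix $q$ and $b$. Let $k\to\infty$, and let $l=l(k)$ satisfy $l/\log k\to\infty$ and $\log l/\log k\to0$. For all but a fraction $o(1)$ of the linear functions $f:\F_q^k\to\F_q^l$, and for all $t\ge q^{24l}$,
\begin{equation}\label{eq:main}
r_b^f(k,t)=\frac{q^b}{q^b-1}\left((2t+1)(1-q^{-l})-(2+o(1))\frac{bl}{\log_qk}\right).
\end{equation}
For the same functions, the optimal coset-wise redundancy is given by \eqref{eq:main} with $1+o(1)$ in place of $2+o(1)$. The right side of \eqref{eq:main} is also the maximum of $r_b^f(k,t)$ over all linear functions, and over all functions $\F_q^k\to\F_q^l$. The $o(1)$ terms are uniform in $f$ and $t$.
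\end{theorem}
\begin{proof}
Put $\rho=l/\log_qk$. We bound $\lambda(f)$ by the usual second moment argument for random covering codes \cite{CHLL}. Let $a$ be the least integer with $\binom ka\ge l^2M$. For fixed $\epsilon>0$, the integer $a'=\lceil(1+\epsilon)\rho\rceil$ is $k^{o(1)}$, so for large $k$
\[
\binom k{a'}\ge(k/a')^{a'}\ge k^{(1+\epsilon-o(1))\rho}\ge l^2M .
\]
Hence $a$ exists and $a\le(1+o(1))\rho$.

Choose $\boldsymbol F$ uniformly from $\F_q^{l\times k}$. Any two distinct vectors in $\{0,1\}^k$ of Hamming weight $a$ are linearly independent, so their images under $\boldsymbol F$ are independent and uniform. The number of these vectors mapped to a given $x\in X$ thus has mean at least $l^2$ and variance at most its mean. By Chebyshev's inequality, $x$ is missed with probability at most $l^{-2}$.

By Markov's inequality, with probability at least $1-1/l$ at most $M/l$ values are missed. Also, $\boldsymbol F$ has rank $l$ with probability at least $1-q^{l-k}$. When both events occur, the bound $\lambda_f(x)\le bl$ for the missed values gives
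\[
\lambda(f)\le ba+b\le(1+o(1))b\rho .
\]
For such an $f$, Theorems~\ref{thm:hash} and~\ref{thm:coset} give
\[
(2-o(1))b\rho\le\Delta(f,t)\le2\lambda(f)+b-1\le(2+o(1))b\rho .
\]
This proves \eqref{eq:main}. It also shows that $\lambda(f)=(1+o(1))b\rho$, so $\Delta_{\rm cw}(f,t)=(1+o(1))b\rho$ by Theorem~\ref{thm:coset}. The statements about the maximum follow because Theorem~\ref{thm:hash} applies to every function.
\end{proof}

\subsection{Special Cases}
\emph{Symbol-pair and Hamming metrics.} For $q=b=2$ and $l\ge2$, Theorem~\ref{thm:lower} and Lemma~\ref{lem:mu} give
\[
r_2^f(k,t)\ge\tfrac43\bigl((2t+1)(1-2^{-l})-\min\{2\lambda(f),\,l\}\bigr)-1 .
\]
For $b=1$ they give
\[
r_1^f(k,t)\ge\frac q{q-1}(2t+1)(1-q^{-l})-\min\Bigl\{\frac{2q\lambda(f)}{q-1},\ l\Bigr\}.
\]
For example, the syndrome map of the binary Hamming code of length $63$ has $l=6$ and $\lambda(f)<1$. For $t=20$ we get $r_1^f\ge77$, while \eqref{eq:old} gives $r_1^f\ge19$.

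\emph{Functions of $l$ coordinates.} Suppose that $\boldsymbol F$ has exactly $l$ nonzero columns. The vectors supported on these positions form a subspace of coset leaders, so $\mu(f)\le\lambda(f)$. For $l\ge2b$ and $t\ge q^{24l}$, Theorem~\ref{thm:coset} then gives $\Delta(f,t)=\lambda(f)+O(b)$, and \eqref{eq:new} is within $(6b+1)/\theta$ of the optimal redundancy. Here $\lambda(f)\ge(1-q^{-1})l$ is unbounded. Together with Theorem~\ref{thm:main}, this shows that both coefficients of $\lambda(f)$ in the bounds on $\Delta$ in Theorem~\ref{thm:coset} are best possible.

\emph{Small rank.} For $l<2b$, the bound \eqref{eq:new} is tight for all $t$ up to a constant depending only on $q$ and $b$. Indeed, $\mu(f)\le2b^2$ in this case, and the following codes suffice.

If $l\le b$, repeat the coordinates of $f(\bu)$ periodically to length $2t+b$. Each of the $2t+1$ inner windows determines $f(\bu)$, so $r_b^f(k,t)\le2t+b$. For $l<b$, the bound \eqref{eq:new} thus also raises the coefficient of $t$ in \eqref{eq:old} to its true value $2$.

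If $b<l<2b$, use a cyclic simplex code (compare \cite{YLF}). Identify $X$ with $\F_M$, let $\omega$ be a primitive element, and put $p(\bu)_i=\mathrm{Tr}_{\F_M/\F_q}(\omega^if(\bu))$. Since $1,\omega,\dots,\omega^{b-1}$ are independent over $\F_q$, the sequences for two different function values differ on exactly $\theta M$ of any $M-1$ consecutive inner windows. So the length $(M-1)\lceil(2t+1)/(\theta M)\rceil+b-1$ is enough.

\subsection{Recovering the Plotkin-like Bound for ECCs}
When $f$ is bijective, the only transversal is $\F_q^k$, so $\mu(f)=\theta(k-b+1)$ and $\lambda(f)=\theta k$. Theorem~\ref{thm:lower} becomes
\[
n\triangleq k+r_b^f(k,t)\ge\frac{q^b}{q^b-1}(2t+1)(1-q^{-k}).
\]
This is the Plotkin-like bound for $b$-symbol ECCs \cite{YLF} with the full distance $2t+1$, where \eqref{eq:old} yields $2t-b+2$. By Theorem~\ref{thm:coset}, systematic codes come within $(5b+2)/\theta$ symbols of it whenever $k\ge2b$ and $t\ge q^{24k}$.

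\begin{thebibliography}{99}
\bibitem{FCC} A. Lenz, R. Bitar, A. Wachter-Zeh and E. Yaakobi, ``Function-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 9, pp. 5604--5618, 2023.
\bibitem{FCSPC} Q. Xia, H. Liu and B. Chen, ``Function-correcting codes for symbol-pair read channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 11, pp. 7807--7819, 2024.
\bibitem{FCBSC} A. Singh, A. K. Singh and E. Yaakobi, ``Function-correcting codes for $b$-symbol read channels,'' arXiv:2503.12894.
\bibitem{LFCC} R. Premlal and B. S. Rajan, ``On function-correcting codes,'' arXiv:2404.15135.
\bibitem{SR} S. Sampath and B. S. Rajan, ``A note on function correcting codes for $b$-symbol read channels,'' arXiv:2503.23059.
\bibitem{SUR} S. Sampath H., N. T. Rashid Ummer and B. S. Rajan, ``Simplified Plotkin-type bounds for function-correcting codes with $b$-symbol and sum-rank distances,'' arXiv:2611.28788.
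\bibitem{RML} C. Rajput, Mahak and V. Lalitha, ``Generalized function-correcting partition codes: Bounds and constructions,'' arXiv:2605.03370.
\bibitem{Ho} D. Ho, ``On systematicity of linear function-correcting codes,'' arXiv:2608.29389.
\bibitem{GJ} J. E. Graver and W. B. Jurkat, ``The module structure of integral designs,'' \emph{J. Combin. Theory Ser. A}, vol. 15, pp. 75--90, 1973.
\bibitem{Goppa} V. D. Goppa, ``A new class of linear correcting codes,'' \emph{Probl. Peredachi Inf.}, vol. 6, no. 3, pp. 24--30, 1970.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{CHLL} G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, \emph{Covering Codes}. North-Holland, 1997.
\bibitem{YLF} M. Yang, J. Li and K. Feng, ``Construction of cyclic and constacyclic codes for $b$-symbol read channels meeting the Plotkin-like bound,'' arXiv:1607.02677.
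\end{thebibliography}

\end{document}
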